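# A Memory–Snapshot Tradeoff for Approximate Matrix Multiplication over Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Snapshot algorithms for approximate matrix multiplication (AMM) over sliding windows hold two kinds of data: residual sketches, which updates work on, and snapshots, which only queries read. Yao, Chen and Chen proved that deterministic algorithms need $\Omega(S_0)$ bits in total, where $S_0=mL/\varepsilon$, $m$ is the dimension, $\varepsilon$ is the error, and $L$ counts the scales of the window mass. They also proposed a heuristic that keeps one level of residuals instead of $L$. We determine, up to a logarithmic factor, what such a saving must cost.

Suppose updates can read only $S_0/\lambda$ bits, with $\lambda$ between a large constant and $1/\varepsilon$. Then every randomized algorithm needs $\Omega(S_0\lambda/\log\lambda)$ bits of write-only snapshot storage, and a new algorithm uses $O(S_0\lambda)$. The optimal product of the two memories is therefore $S_0^2$, up to a factor $O(\log\lambda)$. Deterministic algorithms need $\Omega(S_0\,2^{c\min\{\lambda,L\}})$ bits for a constant $c>0$. The results hold for sequence-based and time-based windows of length $N\ge\max\{R,\varepsilon^{-3}\}$, where $R$ bounds the squared column norms, for small $\varepsilon$ and dimensions at least $\max\{1/\varepsilon,\log^2N\}$.

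## 1 Introduction

In sliding-window AMM, column pairs $(x_t,y_t)$ arrive one at a time. A query asks for the product $X_WY_W^\top$ of the last $N$ pairs, with spectral error at most $\varepsilon\|X_W\|_F\|Y_W\|_F$. Yao, Chen and Chen [1] gave the algorithm hDS-COD, which stores $O(mL/\varepsilon)$ numbers, and a lower bound of $\Omega(mL/\varepsilon)$ bits for deterministic algorithms. Here $L=\log 2R$ for sequence-based windows and $L=\log(\varepsilon NR)$ for time-based windows.

That count combines two different resources. Each of the $O(L)$ levels of hDS-COD has *residual* matrices, which every update reads and rewrites. A direction that becomes heavy is dumped as a *snapshot*, and no update reads its vectors again. Snapshots can therefore be sent to a disk or a passive remote store, while residuals must stay in working memory.

The same paper tries to reduce the working memory. Its heuristic aDS-COD keeps a single level and moves the dump threshold as the data change. This divides the number of residuals by about $L$ and retains the bound of $O(L/\varepsilon)$ snapshots. The heuristic performs well experimentally but has no error guarantee. Can any algorithm shrink the residual memory without enlarging the snapshot store, and if not, what is the exchange rate?

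We study this question for arbitrary algorithms with a *workspace* of $M$ bits and an *archive* of $S$ bits. Updates may overwrite cells of the archive but cannot read them. Table 1 lists the results.

**Table 1.** Here $S_0=mL/\varepsilon$, and sizes are in bits unless marked. Our rows use assumption (A) of Section 3.2. The lower bounds need $\lambda$ above a constant. Theorem 1 needs $\lambda\ge1$, $m\ge\log^2N$ and $M\ge C\log^2N$.

| Result | Type | Workspace $M$ | Archive $S$ |
|---|---|---|---|
| hDS-COD [1], ML-SO-COD [2] | deterministic | $O(S_0)$ words | $O(S_0)$ words |
| Lower bound [1, 2] | deterministic | any | $M+S=\Omega(S_0)$ |
| Algorithm (Theorem 1) | randomized | $S_0/\lambda$ | $O(S_0\min\{\lambda,1/\varepsilon\})$ |
| Lower bound (Theorem 2) | randomized | $S_0/\lambda$ | $\Omega\big(S_0\min\{\frac{\lambda}{\min\{L,\log\lambda\}},\frac1\varepsilon\}\big)$ |
| Lower bound (Theorem 3) | deterministic | $S_0/\lambda$ | $\Omega(S_0\,2^{c\min\{\lambda,L\}})$ |

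Under these assumptions, the paper makes four contributions.

- **A product lower bound.** For $mL\le M\le cS_0$, we strengthen $M+S=\Omega(S_0)$ to $MS=\Omega(S_0^2/\log\lambda)$, and we allow randomization. The number of scales appears squared because our instance makes many scales compete for the workspace at once.
- **A nearly matching algorithm.** It achieves $MS=O(S_0^2)$ in bits over the same range. It interpolates between the $1/\varepsilon^2$ dependence of sampling and the $1/\varepsilon$ dependence of hDS-COD.
- **An exponential separation.** For $\lambda\le L$, the archive grows by a factor $O(\lambda)$ with randomization and by a factor $\Omega(2^{c\lambda})$ without it.
- **A counterexample for adaptive thresholds.** Even in exact arithmetic, aDS-COD has error $\Omega(\varepsilon R/\log 2R)$ on some sequence-based stream. Changing its threshold rule does not help unless many more snapshots are stored.

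## 2 Related Work

**Streaming AMM.** Frequent Directions [7] and Co-occurring Directions [6] attain error $\varepsilon$ with $O(1/\varepsilon)$ columns. Lower bounds of $\Omega(m/\varepsilon)$ bits appear in [7, 8]. They use packing arguments, which bound total memory and do not distinguish its parts.

**AMM over sliding windows.** Exponential histograms [9] underlie one of the first algorithms for this problem [5]. Snapshots go back to Lee and Ting [10]. They were brought to covariance sketching by Yin et al. [3] and to AMM in [1, 2]. AeroSketch [4] improves the update time within the same space bound. These works measure residuals and snapshots together.

**Memory tradeoffs.** The closest earlier result is due to Huang, Yi and Zhang [11]. For tracking item frequencies in a stream of length $n$ at up to $1/\varepsilon^2$ sites, they prove that communication times memory per site is $\Omega(\varepsilon^{-2}\log n)$. Their scales occur consecutively, so the logarithm appears once, and they charge every bit sent. We nest the scales and charge only the bits that remain stored.

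Our proof shares with [11] the idea of cutting a stream and revealing the memory at the cuts. The connection between information and the variance of a sum comes from work on the coin problem [12]. Braverman and Zamir [13] add information from many scales in one memory state, for a different problem. Labelling cells by their last writer follows the chronogram method [14].

**Algorithmic ingredients.** We use geometrically shrinking buffers fed by a sampler, as in the quantile sketch of Karnin, Lang and Liberty [15]. Keeping large singular directions and sampling small ones is used for distributed covariance sketching in [16]. Returning rounding errors to a residual is known as error feedback [17].

## 3 Preliminary

### 3.1 Notations

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|x\|$ for the Euclidean norm. Logarithms, entropy $\mathrm H$ and mutual information $\mathrm I$ are in base two. All constants, including hidden ones, are absolute. A matrix $P$ is *$\kappa$-flat* if $\|P\|_F\le1$ and $\|P\|_2\le\kappa^{-1/2}$.

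### 3.2 Problem Setup

The input pairs lie in $\mathbb R^{m_x}\times\mathbb R^{m_y}$ and satisfy $\|x_t\|^2,\|y_t\|^2\in[1,R]$. The time-based model also allows the pair $(0,0)$. At a time $t\ge N$, the matrices $X_W,Y_W$ hold the last $N$ pairs. An answer $(A,B)$ has *error* at most $\varepsilon$ if

$$\|X_WY_W^\top-AB^\top\|_2\le\varepsilon\|X_W\|_F\|Y_W\|_F .$$

The *mass* of a pair is $\|x\|\|y\|$. By Cauchy–Schwarz, the mass of a window is at most $\|X_W\|_F\|Y_W\|_F$.

Let $m=\max\{m_x,m_y\}$, let $L$ be as in Section 1, and put $S_0=mL/\varepsilon$. Throughout we assume

$$\varepsilon\le 1/360,\qquad \min\{m_x,m_y\}\ge1/\varepsilon,\qquad N\ge\max\{R,\varepsilon^{-3}\}.\tag{A}$$

Thus $1\le L\le2\log N$. In the time-based model also $L\ge\frac23\log N$.

### 3.3 Dump Algorithms

**Definition 1.** An *$(M,S)$-dump algorithm* has a workspace of $M$ bits and an archive of $S$ bits. The archive is divided into cells of at least $\log(N+1)$ bits each.

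- An update sees the new pair, the time, the workspace and the random coins. It replaces the workspace and may overwrite any cells. It cannot read the archive.
- A query reads both memories and changes neither.

Computation is unrestricted, and only memory kept between updates is charged. The algorithm is *correct* if, for every fixed stream and query time, its error is at most $\varepsilon$ with probability at least $2/3$.

Finite-precision implementations of hDS-COD and aDS-COD have this form. Residuals, timestamps and queue pointers go in the workspace, and snapshot vectors go in the archive. An ordinary streaming algorithm is the case $S=0$.

## 4 Methods

A residual with $k\ll1/\varepsilon$ columns cannot hold every direction that matters. Our algorithm, *Sampled-Residual Dumping* (SRD), replaces what it cannot hold by unbiased samples. It removes the heavy directions first, so the sampled matrix has a flat spectrum. This makes about $1/(\varepsilon^2k)$ samples sufficient.

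### 4.1 Algorithm Description

Pad all vectors with zeros to dimension $m$. Define

$$\mathcal G_\eta=\{v\in(\eta/\sqrt m)\mathbb Z^m:\ \|v\|\le1+\eta\},\qquad 0<\eta\le1/8 .$$

The lattice cubes centered at these points have disjoint interiors and lie in a ball of radius $2$. Comparing volumes gives $\log|\mathcal G_\eta|=O(m\log(1/\eta))$.

Let $\mathrm{rd}_\eta(v)$ round each coordinate of $v$, independently and without bias, to an adjacent multiple of $\eta/\sqrt m$. Then $\|\mathrm{rd}_\eta(v)-v\|\le\eta$. Every call uses fresh randomness.

A snapshot is a triple $(a,b,t)$ of two grid vectors and a timestamp. The next procedure turns a buffer of snapshots into fewer snapshots of sixteen times the weight.

> **Algorithm 1: Compact$(\eta,\kappa)$**
>
> **Input:** $n=16\kappa/\eta$ triples $(a_i,b_i,t_i)$ in time order.
>
> 1. Set $D\leftarrow0$.
> 2. For $i=1,\dots,n$:
>    - Set $D\leftarrow D+a_ib_i^\top/16$.
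>    - While $\|D\|_2>1$, round its top singular vectors $u,v$ to nearest lattice points $\hat u,\hat v$, emit $(\hat u,\hat v,t_i)$, and set $D\leftarrow D-\hat u\hat v^\top$.
> 3. Compute the SVD $D=U\Sigma V^\top$. Put $s=\lceil\|D\|_*\rceil+\kappa$, $P=U(\Sigma/s)^{1/2}$ and $Q=V(\Sigma/s)^{1/2}$.
> 4. Repeat $s$ times: draw a uniform sign vector $\xi$ and emit $(\mathrm{rd}_\eta(P\xi),\mathrm{rd}_\eta(Q\xi),t_n)$.

Steps 1–3 are deterministic. The following two lemmas are proved in Appendix A. The first says that compaction barely increases total weight.

**Lemma 1.** Let $\eta\le1/8$, let $\kappa$ be a positive integer, and suppose all input vectors have norm at most $1+\eta$. Then Compact emits at most $(1+12\eta)n/16$ triples, with vectors in $\mathcal G_\eta$. The matrices $P,Q$ are $\kappa$-flat, and $sPQ^\top=D$.

The second bounds the sampling noise of many calls together. Each sample mixes all singular directions with random signs, which avoids the logarithm in matrix Chernoff bounds.

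**Lemma 2.** Let $1\le\kappa\le m$. For $i=1,\dots,n$, let $P_i,Q_i$ be fixed $\kappa$-flat matrices of equal shape with $m$ rows, and let $\xi_i$ be independent uniform sign vectors. Then

$$\mathbb E\Big\|\sum_{i=1}^n\big(\mathrm{rd}_\eta(P_i\xi_i)\,\mathrm{rd}_\eta(Q_i\xi_i)^\top-P_iQ_i^\top\big)\Big\|_2=O\big(1+\sqrt{n/\kappa}\big).$$

### 4.2 Hierarchical SRD

Fix $k=4^J\le1/\varepsilon$ with an integer $J\ge0$. As in [1], we keep one level for each scale $F$ of the window mass. The scales are $2^iN$ for $0\le i\le\lceil\log R\rceil$ in the sequence-based model, and $2^i$ for $0\le i\le\lceil\log NR\rceil$ in the time-based model. Both give $O(L)$ levels.

The level of scale $F$ uses $\theta=c_0\varepsilon^2kF$, where $c_0\le1$ is a small constant. For $0\le j\le J$ put

$$\theta_j=\theta/16^j,\qquad\eta_j=2^{-j}/8,\qquad\kappa_j=k/4^j .$$

A *$j$-snapshot* $(a,b,t)$ has vectors in $\mathcal G_{\eta_j}$ and *value* $\theta_jab^\top$. For $j\ge1$, the workspace has a buffer for $j$-snapshots, of capacity $n_j=16\kappa_{j-1}/\eta_{j-1}=256k/2^j$. The archive holds the latest $\lceil2010F/\theta\rceil$ $0$-snapshots in a circular queue, one per cell.

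> **Algorithm 2: Update of one level on $(x,y)$ at time $t$**
>
> 1. Round $\|x\|\|y\|/\theta_J$ without bias to an adjacent integer $p$.
> 2. Create $p$ independent $J$-snapshots $(\mathrm{rd}_{\eta_J}(x/\|x\|),\mathrm{rd}_{\eta_J}(y/\|y\|),t)$.
> 3. Append each new $j$-snapshot to buffer $j$, or to the queue if $j=0$.
> 4. Whenever buffer $j$ fills, empty it into Compact$(\eta_{j-1},\kappa_{j-1})$. Treat the outputs, in order, as new $(j-1)$-snapshots.

A fresh copy of all levels starts every $N$ steps and runs for $2N$ steps. Each window is thus covered by one of two running copies, and timestamps take $O(\log N)$ bits.

**Query algorithm.** Let $\mu$ be the window mass. An exponential histogram [9] deterministically maintains a window sum of integers in $[0,N]$, within relative error $1/2$, in $O(\log^2N)$ bits. Applied to the masses rounded up, it yields $\tilde\mu\in[\mu,6\mu]$.

If $\tilde\mu=0$, return zero. Otherwise choose the smallest scale $F\ge\min\{\tilde\mu,NR\}$, so that $\mu\le F\le12\mu$. In a copy covering the window, add the values of this level's stored snapshots whose timestamps lie in the window. Return the factors of the best rank-$\lceil2/\varepsilon\rceil$ approximation of the sum.

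**Theorem 1.** Assume (A) and $m\ge\log^2N$. There is a constant $C$ such that, in either window model, for every $M=S_0/\lambda\ge C\log^2N$ with $\lambda\ge1$, SRD with a suitable $k$ is a correct $(M,S)$-dump algorithm with

$$S=O\big(S_0\min\{\lambda,1/\varepsilon\}\big).$$

Appendix B contains the proof.

## 5 Lower Bound

### 5.1 The Nested Instance

The instance of [1] presents its scales one after another. A dump algorithm can handle one scale, write it out, and reuse the workspace. We prevent this by interrupting each scale with complete instances of the lighter scales. The stream may stop during any interruption, so the algorithm must serve the lighter scales while it still needs its partial sums for the heavier ones.

By symmetry let $m=m_y$. Fix positive integers $k\le m_x$, $T$, $g$ and $q$, and put $K=2^{g+6}T$.

- A *round* has an integer weight $\omega$ and a matrix $Z\in\{\pm1\}^{k\times m}$ with rows $z_c^\top$. It consists of $\omega$ copies of each unit pair $(e_c,z_c/\sqrt m)$, for $c=1,\dots,k$.
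- A *block* of height $0$ is empty. A block of height $h\ge1$ consists of *phases* $1,\dots,g$, each made of $2T$ *slots*.
- A slot in phase $i$ is a round of weight $2^{g-i}K^{h-1}$, followed by a block of height $h-1$.

The instance is a block of height $q$ with independent uniform sign matrices, stopped at a random point and followed by fixed filler pairs. Its largest weight is $\Gamma=2^{g-1}K^{q-1}$. Call the parameters *admissible* if $5kT\Gamma\le N$ and, in the sequence-based model, also $\Gamma\le R$.

**Lemma 3.** Assume (A), let $k_0=\lfloor1/(360\varepsilon)\rfloor$, and let $k,T,g,q$ be admissible. Consider an $(M,S)$-dump algorithm with error $3\varepsilon$. Suppose that either

1. each query fails with probability at most $10^{-5}$, and $k\sqrt T\le k_0$; or
2. the algorithm is deterministic and never fails, and $k\le k_0$.

Then

$$M+\frac{S}{gT}\ \ge\ \frac{kmq}{16}.$$

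Appendix C proves the lemma. Informally, each of the $q$ heights must either hold about $km$ bits in the workspace throughout its interruptions, or leave that many bits in the archive for each slot.

### 5.2 The Tradeoffs

Appendix D derives both theorems by choosing the parameters.

**Theorem 2.** Assume (A). There is a constant $\lambda_0$ such that, in either window model, every correct $(M,S)$-dump algorithm with $M=S_0/\lambda$ and $\lambda\ge\lambda_0$ satisfies

$$S=\Omega\left(S_0\min\left\{\frac{\lambda}{\min\{L,\log\lambda\}},\ \frac1\varepsilon\right\}\right).$$

Where both apply, Theorems 1 and 2 differ by a factor $O(\min\{L,\log\lambda\})$. For sequence-based windows with $R=O(1)$, they agree up to constants. They also agree when $M\le mL/\log(1/\varepsilon)$. In that range the archive size $\Theta(mL/\varepsilon^2)$ of plain sampling, which is SRD with $k=1$, is optimal.

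**Theorem 3.** Assume (A). There are constants $c,\lambda_0>0$ such that, in either window model, every correct deterministic $(M,S)$-dump algorithm with $M=S_0/\lambda$ and $\lambda\ge\lambda_0$ satisfies

$$S=\Omega\big(S_0\,2^{c\min\{\lambda,L\}}\big).$$

If $M\le cm/\varepsilon$, then $S=\Omega(mN)$.

For example, take a workspace of $\Theta(m/\varepsilon)$ bits and let $L\le1/\varepsilon$ be large. The optimal randomized archive size then lies between $\Omega(mL^2/(\varepsilon\log L))$ and $O(mL^2/\varepsilon)$. The deterministic size is at least $S_0R^{\Omega(1)}$.

These theorems count bits. One residual stored in $b$-bit words has $\lambda=\Theta(L/b)$, so they constrain it only when $b$ is below a small multiple of $L$. The next example does not depend on precision.

### 5.3 Adaptive DS-COD

A DS-COD sketch [1] of size $\ell\ge2$ adds each $xy^\top$ to a residual. It periodically shrinks the singular values by the $\ell$-th largest, and it moves directions that reach the threshold into timestamped snapshots. During its first $2N$ steps, aDS-COD answers from one such sketch of the whole stream, by adding the residual and all unexpired snapshots.

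**Proposition 1.** In the sequence-based model, let such a sketch choose its threshold by any deterministic online rule. Suppose it dumps $s\le N/2$ snapshots on $N$ copies of $(\sqrt Re_1,\sqrt Re_1)$. Then its error is at least $R/(2s+2)$ on some stream. Under (A), aDS-COD has error $\Omega(\varepsilon R/\log2R)$ on some stream.

*Proof.* Every product we use is a multiple of $e_1e_1^\top$, so shrinkage removes nothing. The $N-s$ steps without a dump form at most $s+1$ runs. At the end $t^*$ of the longest run, the residual has mass at least $RN/(2s+2)$.

After $t^*$, send $N$ copies of $(e_1,e_1)$ instead. At time $t^*+N$ we have $\|X_W\|_F\|Y_W\|_F=N$, and the answer exceeds the true product by the residual held at $t^*$. This proves the first claim.

When its queue holds $j$ snapshots of the constant stream, the doubling rule of aDS-COD keeps the threshold at least $2^{\varepsilon j-1}\varepsilon N$. Hence

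$$NR\ge\sum_{j=0}^{s-1}2^{\varepsilon j-1}\varepsilon N\ge\frac N2(2^{\varepsilon s}-1).$$

So $s\le\varepsilon^{-1}\log(2R+1)$, which is at most $N/2$ by (A). ∎

## 6 Conclusion

Under our assumptions, and between the sampling regime and the space of [1], the optimal product of workspace and archive is $(mL/\varepsilon)^2$ up to a factor $O(\log\lambda)$. Reducing the workspace asymptotically below $mL/\varepsilon$ bits therefore forces a larger snapshot store, and deterministic algorithms pay exponentially for reductions up to a factor $L$. We have not closed the factor $\min\{L,\log\lambda\}$ between Theorems 1 and 2, and we do not claim that the first bound of Theorem 3 is tight.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Each input raises $\|D\|_*$ by at most $(1+\eta)^2/16\le(1+3\eta)/16$. When $\|D\|_2>1$, subtracting $uv^\top$ lowers $\|D\|_*$ by exactly $1$. Also $\|uv^\top-\hat u\hat v^\top\|_*\le\eta+\eta(1+\eta)\le3\eta$. So each emission in Step 2 lowers $\|D\|_*$ by at least $1-3\eta$.

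If there are $p$ such emissions, the final $D$ satisfies $(1-3\eta)p+\|D\|_*\le(1+3\eta)n/16$. Since $\kappa=\eta n/16\ge1$,

$$p+s\le p+\|D\|_*+2\kappa\le\Big(\frac{1+3\eta}{1-3\eta}+2\eta\Big)\frac n{16}\le(1+12\eta)\frac n{16}.$$

Finally, $\|P\xi\|^2=\|P\|_F^2=\|D\|_*/s\le1$ and $\|P\|_2^2=\|D\|_2/s\le1/\kappa$, and likewise for $Q$. Every emitted vector is thus a rounding of a vector of norm at most $1$. The identity $sPQ^\top=D$ is immediate. ∎

**Proof of Lemma 2.** We use three standard facts [18].

- For independent mean-zero $\zeta_\alpha\in[-1,1]$, independent standard Gaussians $\gamma_\alpha$, and vectors $v_\alpha$ in a normed space, symmetrization and contraction give $\mathbb E\|\sum\zeta_\alpha v_\alpha\|\le\sqrt{2\pi}\,\mathbb E\|\sum\gamma_\alpha v_\alpha\|$.
- A $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sigma t$ with probability at most $e^{-t^2/2}$.
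- The unit sphere of $\mathbb R^r$ has a $\frac12$-net of size at most $5^r$. The spectral norm of a matrix is at most twice its largest stretch on this net.

Call $\Xi=[P_1\zeta_1,\dots,P_n\zeta_n]$ a *noise matrix* if the $P_i$ are any fixed $\kappa$-flat matrices and all coordinates of the $\zeta_i$ are independent, mean-zero and in $[-1,1]$. Put $\phi(B)=\|B\|_2+\|B\|_F/\sqrt\kappa$. We first show that every fixed $B$ with $n$ rows satisfies

$$\mathbb E\|\Xi B\|_2=O(\phi(B)).\tag{1}$$

By the first fact we may take the $\zeta_i$ Gaussian. For a unit vector $w$, the vector $\Xi w$ is then Gaussian with covariance $\sum w_i^2P_iP_i^\top$, which has trace at most $1$ and norm at most $1/\kappa$. Hence $\Pr[\|\Xi w\|>1+t/\sqrt\kappa]\le e^{-t^2/2}$. A union bound over a net gives $\mathbb E\|\Xi U\|_2^2=O(1+r/\kappa)$ whenever $U$ has $r$ orthonormal columns.

Let $U_j$ hold the $r_j$ left singular vectors of $B$ with singular values in $(2^{-j-1}\|B\|_2,\,2^{-j}\|B\|_2]$. Then $BB^\top\preceq\sum_j4^{-j}\|B\|_2^2\,U_jU_j^\top$, so

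$$\mathbb E\|\Xi B\|_2^2\le\sum_{j\ge0}4^{-j}\|B\|_2^2\cdot O(1+r_j/\kappa)=O\big(\|B\|_2^2+\|B\|_F^2/\kappa\big).$$

This proves (1). Put $\beta=1+\sqrt{n/\kappa}$. Taking $B=I_n$ and using $\mathbb E\|\Xi\|_F^2\le n$, we get $\mathbb E\phi(\Xi)=O(\beta)$ for every noise matrix.

Now let $A=[P_i\xi_i]_i$ and $B=[Q_i\xi_i]_i$, with roundings $\hat A,\hat B$. Both $A$ and $B$ are noise matrices. Given the $\xi_i$, the differences $\hat A-A$ and $\hat B-B$ are independent noise matrices, because $(\eta/\sqrt m)I_m$ is $\kappa$-flat. Write

$$\hat A\hat B^\top-AB^\top=(\hat A-A)\hat B^\top+A(\hat B-B)^\top .$$

Applying (1) conditionally to each term bounds the expected norm by $O(\mathbb E\phi(\hat B)+\mathbb E\phi(A))=O(\beta)$.

It remains to bound $AB^\top-\sum_iP_iQ_i^\top$, which we do by decoupling. Index all the signs by $\alpha$ and write $AB^\top=\sum_{\alpha,\alpha'}\xi_\alpha\xi_{\alpha'}V_{\alpha\alpha'}$ with fixed matrices $V_{\alpha\alpha'}$. The diagonal terms sum to $\sum_iP_iQ_i^\top$. For a uniformly random set $\mathcal J$ of indices, the remaining terms equal

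$$4\,\mathbb E_{\mathcal J}\sum_{\alpha\in\mathcal J,\ \alpha'\notin\mathcal J}\xi_\alpha\xi_{\alpha'}V_{\alpha\alpha'} .$$

Let $B'$ be an independent copy of $B$, built from signs $\xi'$. For fixed $\mathcal J$, the inner sum has the law of the conditional expectation of $AB'^\top$ given $(\xi_\alpha)_{\alpha\in\mathcal J}$ and $(\xi'_\alpha)_{\alpha\notin\mathcal J}$. By Jensen's inequality and (1), the expected norm is at most $4\,\mathbb E\|AB'^\top\|_2=O(\beta)$. ∎

## B Proof of Theorem 1

Fix a stream and a query time. The selected scale $F$ is deterministic and satisfies $\mu\le F\le12\mu$.

Call a snapshot *live* if its timestamp is in the window. Call an invocation of Compact live if its last input is live. Timestamps are nondecreasing along the sequence of $j$-snapshots. Hence, for each buffer, only the first live call can have an input that is not live. Calls that are not live emit nothing live.

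**Number of snapshots.** Let $\nu_J$ count the live $J$-snapshots, so that $\mathbb E[\theta_J\nu_J]=\mu\le F$. For $j<J$, let $\nu_j$ count the $j$-snapshots emitted by live calls. This includes all live $j$-snapshots. Buffer $j+1$ makes at most $\nu_{j+1}/n_{j+1}+1$ live calls, so Lemma 1 gives

$$\theta_j\nu_j\le(1+12\eta_j)(\theta_{j+1}\nu_{j+1}+\theta_{j+1}n_{j+1}).$$

We have $\prod_j(1+12\eta_j)\le e^3$ and $\sum_{j\ge1}\theta_jn_j\le9k\theta\le9F$. Therefore

$$\mathbb E[\theta_j\nu_j]\le10e^3F\le201F\qquad(0\le j\le J).\tag{2}$$

By Markov's inequality, the queue holds every live $0$-snapshot with probability at least $0.9$.

**Error.** Let $\Psi_j$ be the total value of all live $j$-snapshots ever created. Let $\Phi_j$ be the total value of those still in buffer $j$. If the queue has lost nothing live, the query forms

$$\widehat P=\Psi_0+\sum_{j=1}^J\Phi_j=\Psi_J-\sum_{j=0}^{J-1}\mathcal E_j,\qquad\text{where }\mathcal E_j=\Psi_{j+1}-\Phi_{j+1}-\Psi_j .$$

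For a pair of mass $w$, the $J$-snapshots have mean total value $xy^\top$. Their variance in Frobenius norm is at most $\theta_J^2(\operatorname{Var}p+9\eta_J^2\,\mathbb Ep)\le2\theta_Jw$. Different pairs are independent, so

$$\mathbb E\|\Psi_J-X_WY_W^\top\|_2\le\sqrt{2\theta_JF}\le\sqrt{2\theta F/k}.$$

Next consider a live call on buffer $j+1$. Let $D^-$ be its matrix $D$ just before the first live input. Let $D^+$ be the final matrix, and let $\widehat D$ be the sum of the outer products emitted in Step 4. The live inputs and the live outputs differ in total value by $\theta_j(D^+-\widehat D-D^-)$. Summing over the live calls gives $\mathcal E_j$.

At most one of the matrices $D^-$ is nonzero, and it has norm at most $1$. Condition on the sequence of $(j+1)$-snapshots. This fixes Steps 1–3 of every call and leaves the samples of Step 4 independent. The live calls draw at most $\nu_j$ samples, and $\kappa_j\le k\le m$. Lemma 2, Jensen's inequality and (2) give

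$$\mathbb E\|\mathcal E_j\|_2=O\Big(\theta_j+\sqrt{F\theta_j/\kappa_j}\Big)=O\Big(2^{-j}\big(\theta+\sqrt{F\theta/k}\big)\Big).$$

Since $\theta=c_0\varepsilon^2kF$ and $k\le1/\varepsilon$, summing yields $\mathbb E\|\widehat P-X_WY_W^\top\|_2=O(\sqrt{c_0}\,\varepsilon F)$. For small $c_0$ this is at most $\varepsilon\mu/40$.

With probability at least $0.8$, the queue loses nothing live and $\|\widehat P-X_WY_W^\top\|_2\le\varepsilon\mu/4$. Because $\|X_WY_W^\top\|_*\le\mu$, Weyl's inequality then bounds the error after truncation to rank $\ell=\lceil2/\varepsilon\rceil$ by $2\cdot\varepsilon\mu/4+\mu/(\ell+1)\le\varepsilon\mu$.

**Space.** A $j$-snapshot takes $O((j+1)m)$ bits, including its timestamp. The buffers of one level take $\sum_{j\ge1}n_j\cdot O((j+1)m)=O(mk)$ bits, and there are no buffers when $k=1$. The histogram and all queue pointers and lengths take $O(\log^2N)$ bits. So the workspace is $O(mLk)$ bits in general and $O(\log^2N)$ bits when $k=1$. The archive is $O(mL/(\varepsilon^2k))$ bits.

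Take the largest power of four $k\le1/\varepsilon$ for which the workspace fits in $M$ bits. Then $k=\Omega(\max\{1,1/(\varepsilon\lambda)\})$, which gives the stated bound. ∎

## C Proof of Lemma 3

All entropies and mutual informations below are conditioned on the algorithm's coins, and so are all conditional distributions. The coins are independent of the input. Number the rounds in time order, and write $Z_r$ and $\omega_r$ for the matrix and weight of round $r$. Put $d=km$ and $|Y|=\|Y\|_F/\sqrt d$.

**Step 1: weights.** We show by induction that the rounds of a block of height $h$ have total weight at most $K^h/16$. This is trivial for $h=0$. Assuming it for $h-1$, a phase of height $h$ with round weight $\omega$ has two properties:

- (W1) The sub-block in each of its slots has total weight at most $\omega/16$.
- (W2) The total weight from the start of the phase to the end of its block is at most $2T\cdot\frac{17}{16}\cdot2\omega\le5T\omega$.

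For the first phase, (W2) gives $5T2^{g-1}K^{h-1}\le K^h/16$, which completes the induction. In particular, the instance has at most $5kT\Gamma\le N$ pairs.

In the time-based model the filler is $(0,0)$. In the sequence-based model it is $(e_1,e_1)$, and we replace each instance pair by $u=\lfloor N/(5kT\Gamma)\rfloor$ copies with both vectors scaled by $\sqrt R$. The instance still has at most $N$ pairs. We then measure products and masses in units of $uR$. In these units, the filler in any window has mass at most $N/(uR)\le10kT\Gamma/R\le10kT$.

**Step 2: queries.** A *leaf* is a round in a block of height $1$. Stop the instance after a leaf $\tau$. At each height, exactly one block and one of its slots contain $\tau$. Call the earlier slots of that block *closed*. Call a phase *ripe* if it contains at least $T$ closed slots.

If $\tau$ is uniform, the number of closed slots at each height is uniform on $\{0,\dots,2gT-1\}$. Phase $i$ is then ripe with probability $1-(2i-1)/(2g)$. Hence

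$$\mathbb E_\tau[\text{number of ripe phases}]=gq/2.\tag{3}$$

For a ripe phase with round weight $\omega$, consider the window that starts at its first pair. It contains all rounds from there through $\tau$, followed by filler. Let $Y=\sum_r(\omega_r/\omega)Z_r$, summed over those rounds. The first $k$ rows of the window product equal $\omega Y/\sqrt m$ plus a known filler term.

Every pair has $\|x\|=\|y\|$, so $\|X_W\|_F\|Y_W\|_F$ equals the window mass. By (W2) and Step 1, this is at most $15kT\omega$. A matrix with $k$ rows has Frobenius norm at most $\sqrt k$ times its spectral norm. An answer with error $3\varepsilon$ therefore determines $Y$ within $45\varepsilon kT$ in the norm $|\cdot|$. If one answer is valid for two inputs, their sums satisfy

$$|Y-\widetilde Y|\le90\varepsilon kT\le\frac{kT}{4k_0}.\tag{4}$$

**Step 3: cuts.** Let $\mathcal M_c$ be the workspace after leaf $c$. For the slot that begins with round $r$, define

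$$\iota_r=\min_c\ \mathrm I(Z_r;\mathcal M_c\mid Z_{<r}),$$

where $c$ ranges over the leaves in that slot. Fix a minimizer and call it the slot's *cut*. It does not depend on $\tau$.

Let $r_1,\dots,r_q$ begin the slots that contain a leaf $c$. By the chain rule,

$$\sum_h\iota_{r_h}\le\sum_h\mathrm I(Z_{r_h};\mathcal M_c\mid Z_{<r_h})\le\mathrm H(\mathcal M_c)\le M.$$

Averaging over $c$ gives $\sum_h\bar\iota_h\le M$, where $\bar\iota_h$ is the mean of $\iota_r$ over all slots of height $h$. For uniform $\tau$, the block of height $h$ containing $\tau$ is uniform, and it has $2gT$ slots. Thus

$$\mathbb E_\tau\sum_{\text{closed slots}}\iota_r\le2gTM.\tag{5}$$

**Step 4: the transcript.** Fix $\tau$. The cuts of the closed slots, together with $\tau$, divide the stopped instance into at most $N$ *segments*. The first rounds of distinct closed slots lie in distinct segments.

Let $\mathcal C$ list the workspace at the end of every segment. Let $\mathcal A$ list, for every cell, its content after $\tau$ and the number of the last segment that wrote it, or $0$ if none did. Cells have at least $\log(N+1)$ bits, so $\mathrm H(\mathcal A)\le2S$. The transcript $\Pi=(\mathcal C,\mathcal A)$ and the coins determine every later answer.

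*Given $\Pi$, the inputs of the segments are independent.* Indeed, an input produces a given transcript exactly when each segment $s$, started from the listed workspace,

- ends in the next listed workspace,
- writes every cell labelled $s$ and leaves the listed value there, and
- writes no cell with a smaller label.

Updates do not read the archive, so these conditions involve only the input of segment $s$. The input is therefore uniform on a product set.

*The transcript carries little information about the closed slots.* Let round $r$ begin a closed slot. Since $Z_r$ is independent of $Z_{<r}$,

$$\mathrm I(Z_r;\Pi)\le\mathrm I(Z_r;\mathcal C\mid Z_{<r})+\mathrm I(Z_r;\mathcal A\mid\mathcal C,Z_{<r}).$$

Entries of $\mathcal C$ before this slot are functions of $Z_{<r}$. Entries after its cut are functions of the workspace at the cut and of later, independent inputs. So the first term equals $\iota_r$. By the chain rule, the second terms sum to at most $\mathrm H(\mathcal A)$. Hence

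$$\sum_{\text{closed slots}}\mathrm I(Z_r;\Pi)\le\sum_{\text{closed slots}}\iota_r+2S.\tag{6}$$

**Step 5: each ripe phase needs much information.** Let rounds $r_1,\dots,r_T$ begin the first $T$ slots of a ripe phase, and put $I_s=\mathrm I(Z_{r_s};\Pi)$. We claim that

$$\sum_{s=1}^TI_s\ge Td/4.\tag{7}$$

Let $Y_s$ be the contribution to $Y$ of the segment containing $r_s$. Besides $r_s$, it involves only the sub-block of that slot and, for $s>1$, the sub-block of the preceding slot. By (W1), every entry of $Y_s-Z_{r_s}$ has absolute value at most $1/8$.

*Case 1: randomized algorithms.* Draw a second input, marked with tildes, independently from the conditional distribution given $\Pi$. Let $b_e$ be the conditional mean of entry $e$ of $Z_{r_s}$. The two inputs differ in this entry with probability $(1-\mathbb Eb_e^2)/2$. When they do, entry $e$ of $Y_s-\widetilde Y_s$ has square at least $(7/4)^2>2$.

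Pinsker's inequality gives $\mathbb Eb_e^2\le2\,\mathrm I(Z_{r_s}[e];\Pi)$. The entries of $Z_{r_s}$ are independent, so these informations sum to at most $I_s$. Thus $\mathbb E|Y_s-\widetilde Y_s|^2\ge1-2I_s/d$. Given $\Pi$, the differences contributed by all segments are independent and have mean zero. Therefore

$$\mathbb E|Y-\widetilde Y|^2\ge T-\frac2d\sum_sI_s .$$

Both inputs receive the same answer, and it is valid for both with probability at least $1-2\cdot10^{-5}$. In that event, (4) and $k\sqrt T\le k_0$ give $|Y-\widetilde Y|^2\le T/16$.

Each entry of $Y$ is a sum of independent signs with coefficients at most $1$ and of total at most $5T$. Its fourth moment is at most $3(5T)^2$. By convexity $\mathbb E|Y|^4\le75T^2$, and so $\mathbb E|Y-\widetilde Y|^4\le1200T^2$. By Cauchy–Schwarz,

$$\mathbb E|Y-\widetilde Y|^2\le T/16+\sqrt{2\cdot10^{-5}\cdot1200}\;T\le T/2 .$$

The two bounds together give (7).

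*Case 2: deterministic algorithms.* Given $\Pi$, let $\mathcal Z_s\subseteq\{\pm1\}^d$ be the set of possible values of $Z_{r_s}$, and let $\delta_s$ be its density in the cube. Then $\mathbb E\log(1/\delta_s)\le d-\mathrm H(Z_{r_s}\mid\Pi)=I_s$.

Let $G$ be an independent uniform sign matrix, and let $f(G)$ be its Hamming distance from $\mathcal Z_s$. The bounded differences inequality gives $\delta_s=\Pr[f=0]\le\exp(-2(\mathbb E_Gf)^2/d)$. Since $\max_{z\in\mathcal Z_s}\langle G,z\rangle=d-2f(G)$, Jensen's inequality yields

$$\mathbb E\max_{z\in\mathcal Z_s}\langle G,z\rangle/d\ \ge\ 1-\sqrt{2I_s/d}.$$

The same holds with $-G$ in place of $G$.

Using the product structure, build two inputs with transcript $\Pi$. In each of the $T$ segments, the first input maximizes $\langle G,Z_{r_s}\rangle$ and the second minimizes it. They agree on all other segments. One answer is valid for both, so (4) and $k\le k_0$ give

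$$\frac T4\ge\mathbb E|Y-\widetilde Y|\ge\frac{\mathbb E\langle G,Y-\widetilde Y\rangle}d\ge\sum_{s=1}^T\Big(2-2\sqrt{2I_s/d}-\frac14\Big).$$

If (7) failed, concavity would make the right side at least $(7/4-\sqrt2)T>T/4$. So (7) holds.

**Step 6: conclusion.** Distinct ripe phases use distinct closed slots. Sum (7) over them, apply (6), and average over $\tau$ using (3) and (5). This gives

$$\frac{gq}2\cdot\frac{Tkm}4\le2gTM+2S .$$

Dividing by $2gT$ proves the lemma. ∎

## D Proofs of Theorems 2 and 3

**Choice of $g$ and $q$.** Let $\Delta=\min\{R,N^{1/3}\}$ in the sequence-based model and $\Delta=N^{1/3}$ in the time-based model. Put $\Lambda=1+\lfloor\log\Delta\rfloor$. By (A), $\Lambda=\Theta(L)$.

Suppose $5kT\le N^{2/3}$, and let $\gamma=6+\lceil\log T\rceil$. Choose

$$(g,q)=\begin{cases}(\Lambda,\ 1)&\text{if }\Lambda<2\gamma,\\ (\gamma,\ \lfloor\Lambda/(2\gamma)\rfloor)&\text{otherwise.}\end{cases}$$

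In both cases $\log\Gamma\le g-1+(q-1)(g+\gamma)\le\Lambda-1$. So $\Gamma\le\Delta$, and the parameters are admissible. Also $gq\ge\Lambda/4$ and $q\ge\max\{1,\Lambda/(4\gamma)\}$.

By Lemma 3, $M\le kmq/32$ implies $S\ge kmqgT/32$. Hence there is a constant $c_1>0$ such that, under either hypothesis of that lemma,

$$M\le\frac{c_1kmL}{\min\{L,\log2T\}}\quad\Longrightarrow\quad S\ge c_1kmLT.\tag{8}$$

**Proof of Theorem 2.** Run a constant odd number of independent copies. Among their answers, return one whose median spectral distance to all the answers is smallest. If a majority have error at most $\varepsilon$, the returned answer has error at most $3\varepsilon$. This reduces the failure probability to $10^{-5}$ and multiplies $M$ and $S$ by a constant.

For an integer $1\le\rho\le k_0$, take $T=\rho^2$ and $k=\lfloor k_0/\rho\rfloor=\Theta(1/(\varepsilon\rho))$. Then $k\sqrt T\le k_0$ and $5kT\le5k_0^2\le\varepsilon^{-2}\le N^{2/3}$. For a constant $0<c_2\le1$, implication (8) gives

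$$\rho\min\{L,\log2\rho\}\le c_2\lambda\quad\Longrightarrow\quad S\ge c_2\rho S_0 .$$

Choose

$$\rho=\Big\lfloor\min\Big\{\frac{c_2\lambda}{\min\{L,\log2\lambda\}},\ k_0\Big\}\Big\rfloor .$$

If $\lambda_0$ is large enough, then $\rho\ge1$. Since $\rho\le\lambda$, the hypothesis holds, and the theorem follows. ∎

**Proof of Theorem 3.** Take $k=k_0\ge1/(720\varepsilon)$ and $T=\lfloor2^{c\min\{\lambda,L\}}\rfloor$, where $c\le\min\{1/6,\ c_1/1440\}$. Since $L\le2\log N$, we have $T\le N^{1/3}$, and so $5kT\le N^{2/3}$. For $\lambda\ge1/c$ we have $\log2T\le2c\lambda$, so the hypothesis of (8) holds. Hence $S=\Omega(S_0T)$, which is the first claim.

For the second claim, take $k=k_0$, $g=q=1$ and $T=\lfloor N/(5k)\rfloor$. Here $\Gamma=1$, so the parameters are admissible. For small enough $c$, the bound $M\le cm/\varepsilon$ implies $M\le km/32$. Lemma 3 then gives $S\ge kmT/32=\Omega(mN)$. ∎
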